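\documentclass{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\func}[1]{\textsc{#1}}
\newcommand{\llx}{\textup{LLX}}
\newcommand{\scx}{\textup{SCX}}
\newcommand{\vlx}{\textup{VLX}}
\newcommand{\entry}{\mathit{entry}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}
\newcommand{\fld}{\mathit{fld}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}

\begin{document}
\title{A Short Correctness Proof for Non-blocking Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof that the tree update template of Brown, Ellen and Ruppert is correct, using only the published guarantees of the \llx, \scx\ and \vlx\ primitives. Updates that follow the template, loading each node at most once, maintain a tree and are non-blocking. They are linearizable if each \scx\ depends on all the nodes that its update loaded. The original proof makes these assumptions implicitly, and we show that the last one cannot be dropped.

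We also prove that their chromatic tree is a linearizable, non-blocking dictionary. Its height, excluding sentinels, is at most $2\log_2 n+2c$ when it holds $n\ge1$ keys and $c$ insertions and deletions are in progress. The main simplification is to retime each traversal so that it never leaves the tree. After that, no invariant has to describe processes that are visiting removed nodes.
\end{abstract}

\section{Introduction}

Balanced search trees are difficult to implement without locks, and the implementations are difficult to prove correct. Brown, Ellen and Ruppert~\cite{BER14} addressed both problems with a \emph{tree update template}. An update takes snapshots of some neighbouring nodes using \llx, builds a replacement for part of the tree, and installs it using one \scx. Their main theorem says that such updates are linearizable and non-blocking. They applied it to a chromatic tree, a red-black tree whose balance conditions may be temporarily violated. They proved that its height is $O(c+\log n)$, where $n$ is the number of keys and $c$ is the number of insertions and deletions in progress.

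In this paper, we give simpler proofs of both results. Much of the original difficulty arises because a process can continue through nodes that have been removed from the tree. However, removed nodes never change. A read of such a node can therefore be moved back to the last moment at which the node was in the tree, and this keeps the reads of a traversal in order. The order is what matters for the height bound: it shows that a process cannot walk past the violation it has to repair.

\subsubsection*{Our Contributions}

\begin{itemize}
\item We prove the template theorem (Theorem~\ref{thm-template}) from one invariant: every \scx\ that takes effect is an ordinary sequential replacement in the current tree. This replaces a simultaneous induction on four claims and three lemmas imported from~\cite{BER13}. We assume that an update loads each node at most once and, for linearizability only, that its \scx\ depends on every node it loaded. Both assumptions are implicit in the original proof.

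\item We prove that the chromatic tree, as specified by its transformations, is linearizable and non-blocking (Theorem~\ref{thm-dictionary}). We do not need the amortized analysis of its rebalancing steps.

\item We prove that its height, excluding sentinels, is at most $2\log_2 n+2c$ for $n\ge1$ (Theorem~\ref{thm-height}). The original proof maintains a three-way invariant about the position of each rebalancing process. It checks this invariant against five kinds of steps, using two tables that reassign violations. Our invariant does not mention the position of any process, and violations are reassigned by a single rule.
\end{itemize}

\noindent The only result we use without proof is the specification of the primitives in Section~\ref{sec-primitives}.

\section{Related Work}

The template and the non-blocking chromatic tree are from~\cite{BER14} and are developed further in Brown's thesis~\cite{Bro17}. We know of no other proof of the height bound. Ko's amortized analysis~\cite{Ko18} quotes it, as does the work of Wrench et~al.~\cite{WS26} on augmented trees.

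Chromatic trees are due to Nurmi and Soisalon-Soininen~\cite{NS96}. The rebalancing steps are those of Boyar, Fagerberg and Larsen~\cite{BFL97}, as restricted in~\cite{BER14}. We take two further ideas from~\cite{BER14}: each violation is charged to a pending operation, and it stays on the search path for that operation's key. That paper also explains informally why a rebalancing process cannot miss its violation. Lemma~\ref{lem-token} can be seen as a rigorous form of this explanation. Ko also follows individual violations, using a table of their movements.

Showing that a traversed node was in the structure at some earlier time is a well-known technique. It appears in the Hindsight Lemma of O'Hearn et~al.~\cite{ORVYY10} and in the search tree of Ellen et~al.~\cite{EFRB10}. Feldman et~al.~\cite{FK20} give a general condition under which it applies. Lemma~\ref{lem-retime} is a lemma of this kind, and it chooses times in the same way as the analysis of searches in~\cite{BER14}. What we add is to record the order of these times and to apply the lemma to rebalancing.

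\section{\llx, \scx\ and \vlx\ Primitives}\label{sec-primitives}

There are finitely many asynchronous processes, which may crash. A node has immutable fields and a fixed number of mutable child pointers. Memory is garbage collected, so we treat every new node as distinct from all earlier ones.

$\llx(r)$ returns a snapshot of the pointers of $r$, or \func{Finalized}, or \func{Fail}. In the first case, we say that it \emph{loads} $r$. $\scx(V,R,\fld,\new)$ attempts to write $\new$ into the field $\fld$ and to \emph{finalize} the nodes in $R$. Here, $V$ is a sequence of nodes, $R$ is a subsequence of $V$, and $\fld$ belongs to a node in $V$. $\vlx(V)$ tests whether the nodes in $V$ are unchanged. Before each \scx\ or \vlx, the caller must load every node in $V$, and its latest load of each is \emph{linked} to the call. An \scx\ must not try to store a value that $\fld$ has held before.

The primitives are implemented from CAS in~\cite{BER13}. They are wait-free. Moreover, one can linearize the reads, the \llx s that do not fail, the \scx s and \vlx s that return \func{True}, and some \scx s that never return, so that the following hold.
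\begin{description}
\item[S1:] Only linearized \scx s change fields. Reads and snapshots return current values.
\item[S2:] A linearized $\llx(r)$ returns \func{Finalized} if and only if an earlier \scx\ finalized $r$.
\item[S3:] Consider a linearized \scx\ or \vlx\ on $V$, and let $r\in V$. No \scx\ whose own sequence $V$ contains $r$ is linearized between the linked load of $r$ and this call.
\item[S4:] Suppose that only finitely many \scx s are linearized and that, from some time on, all sequences $V$ passed to \scx\ are sorted by one total order. Then only finitely many \scx s are invoked, and only finitely many \llx s and \vlx s fail.
\end{description}
These are Theorem~1 of~\cite{BER13}, together with the first case of its progress proof (Section~4.2 there), which gives the last clause of S4. An \scx\ can change or finalize only nodes in its own sequence $V$, so S1 to S3 give the following.

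\begin{obs}\label{obs-current}
Just before an \scx\ or \vlx\ on $V$ is linearized, no node in $V$ is finalized and all the linked snapshots are current. In particular, a finalized node never changes again.
\end{obs}

\section{Tree Update Template}

A \emph{down-tree} is a finite rooted tree whose pointers lead from parents to children. Let $T$ be the graph reachable from a fixed node $\entry$. Initially, $T$ is a down-tree and no node is finalized.

An update that \emph{follows the template} first follows finitely many pointers from $\entry$ to a node $n_0$. It then performs \llx s on a finite sequence $\sigma=\langle n_0,n_1,\dots\rangle$ of distinct nodes, where each node after $n_0$ is a child in an earlier snapshot. Finally, it performs one $\scx(V,R,\fld,\new)$ and returns a result. It returns \func{Fail} as soon as an \llx\ gives no snapshot or the \scx\ fails. Once $n_0$ is reached, all its choices, including the result, are determined by its arguments, its snapshots and immutable fields. The update is \emph{successful} if its \scx\ is linearized.

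Let $u$ be the node containing $\fld$, let $\old$ be the value of $\fld$ in the snapshot of $u$, and let $N$ be the set of nodes that the update creates. For $X\in\{\sigma,R,N\}$, let $G_X$ be the graph formed by the nodes of $X$, their non-\func{Nil} pointers and the targets of these pointers. We use the snapshots for $\sigma$ and $R$, and the initial values for $N$. Let $F_X$ be the set of targets outside $X$. The template requires the following, which regroup postconditions PC1 to PC9 of~\cite{BER14}.
\begin{description}
\item[T1:] $R\subseteq V\subseteq\sigma$ and $u\in V$.
\item[T2:] $G_N$ is a down-tree rooted at $\new\in N$.
\item[T3:] If $\old=\func{Nil}$, then $R=F_N=\emptyset$. If $\old\ne\func{Nil}$ and $R=\emptyset$, then $F_N=\{\old\}$.
\item[T4:] If $R\neq\emptyset$ and $G_\sigma$ is a down-tree, then $G_R$ is a down-tree rooted at $\old$ and $F_R=F_N$.
\item[T5:] Updates that run entirely within a period in which $T$ does not change sort $V$ by a fixed traversal order of $T$.
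\end{description}
The nodes of $N$ are private until the \scx, so $\fld$ has never held $\new$, as the primitives require.

\subsection{Correctness and Progress}

Throughout this section, every \scx\ is performed by an update that follows the template. We write $F$ for $F_N$.

Call an \scx\ a \emph{replacement} if $u$ is in the down-tree $T$, the subtree at $\fld$ is the disjoint union of $R$ and the subtrees rooted at the nodes of $F$, and the \scx\ substitutes a subtree consisting of $N$ and those same subtrees. A replacement turns $T$ into a down-tree with node set $(T\setminus R)\cup N$. It modifies no node of $R$, and it preserves ancestry among the nodes that survive.

\begin{lem}\label{lem-replace}
Every linearized \scx\ is a replacement, and all nodes of its sequence $V$ are in $T$ just before it. Hence, $T$ is always a down-tree, a node leaves $T$ exactly when it is finalized, and a node that leaves never changes or returns.
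\end{lem}
\begin{proof}
Suppose that all \scx s linearized so far are replacements. Then the second sentence holds so far. It follows that any node that has been in $T$ points only to nodes that have been in $T$. Thus, every node that a process reaches from $\entry$ is either in $T$ or finalized.

Consider the next \scx. By Observation~\ref{obs-current}, its nodes $V$, which include $u$ and $R$, are in $T$ and have current snapshots. If $R=\emptyset$, it is a replacement by T2 and T3. If $R\ne\emptyset$, it is a replacement by T2 and T4, provided that $G_\sigma$ is a down-tree. When $V$ contains all of $\sigma$, this is immediate, since $G_\sigma$ is a connected subgraph of $T$.

For general $V$, let $D(x)$ be the set of nodes currently reachable from $x$. Call a node \emph{open} if the update has not loaded it yet, and it is $n_0$ or a child in one of the update's snapshots. We claim that the sets $D(x)$ of the open nodes are always disjoint and contain no node that the update has loaded. A replacement enlarges only a set that contains its node $u$, and only by new nodes, so it preserves the claim. When the update loads an open node $x$, this node is in $T$ by S2. So the sets of its children are disjoint subsets of $D(x)\setminus\{x\}$, which again preserves the claim. It also shows that these children are distinct and have not been seen before. Each load therefore attaches new leaves to a leaf of the graph seen so far, and $G_\sigma$ is a down-tree. \qed
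\end{proof}

The next lemma lets us treat every traversal as if it stayed inside $T$.

\begin{lem}[Retiming]\label{lem-retime}
Suppose a process starts at a node $v_0$ that is in $T$ at time $t_0$, and reads $v_i$ from a field of $v_{i-1}$ at time $s_i$, where $t_0\le s_1\le s_2\le\cdots$. Then there are times $t_0\le t_1\le t_2\le\cdots$, with $t_i\le s_i$, such that $v_{i-1}$ is in $T$ throughout $[t_{i-1},t_i]$ and the field that was read contains $v_i$ at time $t_i$.
\end{lem}
\begin{proof}
Inductively, $v_{i-1}$ is in $T$ at time $t_{i-1}\le s_i$. Let $t_i$ be the last time in $[t_{i-1},s_i]$ at which it is in $T$. By Lemma~\ref{lem-replace}, it is in $T$ throughout $[t_{i-1},t_i]$ and does not change between $t_i$ and $s_i$. So the field contains $v_i$ at time $t_i$, and $v_i$ is then in $T$ unless it is \func{Nil}. \qed
\end{proof}

\begin{lem}\label{lem-quiet}
Suppose only finitely many \scx s are linearized. Then only finitely many are invoked. Moreover, in every update or query that starts from $\entry$ sufficiently late, all \llx s return snapshots and all \vlx s succeed.
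\end{lem}
\begin{proof}
Eventually $T$ is fixed, and only finitely many updates start before then. All the others sort $V$ by one order, by T5, so S4 applies. A traversal that starts from $\entry$ after $T$ is fixed meets only nodes of $T$, and these are not finalized. \qed
\end{proof}

\begin{thm}\label{thm-template}
Suppose that all updates follow the template.
\begin{enumerate}
\item A successful update atomically replaces $R$ by $N$, at a time when its snapshots of the nodes in $V$ are current. Other updates do not change $T$.
\item Suppose $V$ contains all of $\sigma$ in a successful update. If the update were run atomically from $n_0$ at the linearization point of its \scx, it would obtain the same snapshots, perform the same \scx\ and return the same result. Thus, if this condition on $V$ always holds, the successful updates are linearizable, with $n_0$ regarded as an argument.
\item Each update is wait-free. If infinitely many updates are performed, then infinitely many succeed.
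\end{enumerate}
\end{thm}
\begin{proof}
Claim~1 is Lemma~\ref{lem-replace} and Observation~\ref{obs-current}. For Claim~2, all snapshots are current at the \scx. By induction along $\sigma$, the atomic run loads the same nodes, sees the same values and makes the same choices.

For Claim~3, an update makes finitely many calls to wait-free primitives. Suppose that infinitely many updates are performed and only finitely many succeed. By Lemma~\ref{lem-quiet}, all but finitely many updates reach their \scx, and yet only finitely many \scx s are invoked. This is a contradiction. \qed
\end{proof}

The postconditions in~\cite{BER14} allow $V$ to omit nodes of $\sigma$. However, the linearizability proof there treats every \llx\ of an update as linked to its \scx, which amounts to assuming that the nodes of $\sigma$ are distinct and are all in $V$. Claim~2 is false without the condition on $V$. For example, let $\entry$ have children $x$ and $y$, each with one \func{Nil} pointer. One update loads all three nodes, attaches a leaf to $x$ using $V=\langle x\rangle$, and reports whether $y$ had a child. Another does the same with $x$ and $y$ exchanged. If both finish loading before either performs its \scx, then both succeed and report ``no'', which is impossible sequentially. The chromatic tree will need only Lemmas~\ref{lem-replace} to~\ref{lem-quiet}, which hold for every $V$.

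\section{Application: Chromatic Trees}

We consider a dictionary with operations \func{Get}, \func{Insert}, \func{Delete} and \func{Successor}. Inserting a key that is already present overwrites its value. Keys and values are stored in the leaves of a binary search tree. A search for $k$ goes left at an internal node if $k$ is less than the node's key, and right otherwise. The \emph{range} of a node of $T$ is the set of keys whose search paths contain it.

Each node has an immutable non-negative integer weight. It is \emph{red} if its weight is 0. In a \emph{chromatic tree}, the root has weight 1, no leaf is red, and all paths from the root to a leaf have the same total weight. A node of weight $w>1$ has $w-1$ \emph{overweight violations}. A red node with a red parent has one \emph{red-red violation}.

The top of $T$ consists of sentinels, which have weight 1 and a key $\infty$ larger than all dictionary keys. The sentinel $\entry$ has one child. If the dictionary is empty, as it is initially, this child is a sentinel leaf. Otherwise, it is an internal sentinel, with the root of the chromatic tree on its left and a sentinel leaf on its right.

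\subsection{Implementation}

Every change to $T$ is a transformation in Figure~\ref{fig-steps} or its mirror image. We write $w(X,Y)$ for a node of weight $w$ with subtrees $X$ and $Y$. A subscript on a subtree constrains the weight of its root. $X^+$ and $X^-$ denote $X$ with its root replaced by a copy whose weight is one larger or one smaller. The set $R$ consists of the nodes displayed on the left and the roots that are copied. The set $N$ consists of the nodes displayed on the right and the copies. Rebalancing steps reuse the internal keys in the same symmetric order. There is one exception to the weights shown: if $u$ is a sentinel, then $\new$ gets weight 1.

\begin{figure}[tb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{$\quad\longrightarrow\quad$}l@{\quad}l}
\hline
\func{Insert1} & leaf of weight $w$ & $(w-1)(\ell_1,\ell_2)$ & \\
\func{Insert2} & leaf & copy with a new value & \\
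\func{Delete} & $w(\ell,S)$ & $S$, its root copied with weight increased by $w$ & \\
\hline
\func{Blk} & $w(A_0,B_0)$ & $(w-1)(A^+,B^+)$ & $w\ge1$\\
\func{RB1} & $w(0(A_0,B),C_{\ge1})$ & $w(A,0(B,C))$ & $w\ge1$\\
\func{RB2} & $w(0(A,0(B,C)),D_{\ge1})$ & $w(0(A,B),0(C,D))$ & $w\ge1$\\
\func{Push} & $w(A_{\ge2},1(B_{\ge1},C_{\ge1}))$ & $(w+1)(A^-,0(B,C))$ & \\
\func{W1} & $w(A_{\ge2},0(B_{\ge2},C))$ & $w(1(A^-,B^-),C)$ & $w\ge1$\\
\func{W2} & $w(A_{\ge2},0(1(B_{\ge1},C_{\ge1}),D))$ & $w(1(A^-,0(B,C)),D)$ & $w\ge1$\\
\func{W3} & $w(A_{\ge2},0(1(0(B,C),D),E))$ & $w(0(1(A^-,B),1(C,D)),E)$ & $w\ge1$\\
\func{W4} & $w(A_{\ge2},0(1(B,C_0),D))$ & $w(1(A^-,B),0(C^+,D))$ & $w\ge1$\\
\func{W5} & $w(A_{\ge2},1(B,C_0))$ & $w(1(A^-,B),C^+)$ & \\
\func{W6} & $w(A_{\ge2},1(0(B,C),D))$ & $w(1(A^-,B),1(C,D))$ & \\
\func{W7} & $w(A_{\ge2},B_{\ge2})$ & $(w+1)(A^-,B^-)$ & \\
\hline
\end{tabular}
\caption{The transformations of~\cite{BFL97,BER14}. The last eleven are the rebalancing steps. In \func{Insert1}, the new leaves $\ell_1,\ell_2$ have weight 1 and hold the old and inserted entries in order, and their parent gets the larger key. In \func{Delete}, $\ell$ is the leaf being deleted. \func{Blk} also requires that the root of $A$ or $B$ has a red child.}
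\label{fig-steps}
\end{figure}

An \emph{attempt} at a transformation follows a search. It loads $u$, the nodes of $R$ and possibly some neighbours, from the top down. It gives up if an \llx\ gives no snapshot, if a snapshot lacks an edge that the search followed between these nodes, or if the snapshots do not match the left side of the transformation.\footnote{Where the pseudocode of~\cite{BER14} differs from the transformations it implements, we follow the transformations, as the proofs there do. In particular, \func{Insert1} copies the old leaf, and \func{Blk} checks that the red grandchild is still in place.} Otherwise, it performs an \scx\ whose sequence $V$ lists $u$ and $R$ in breadth-first order.

Both sides of each transformation have the same fringe $F$, so an attempt that reaches its \scx\ satisfies T1 to T5. The conditions in Figure~\ref{fig-steps} involve only the pointers of nodes in $V$ and immutable fields. So, by Lemma~\ref{lem-replace} and Observation~\ref{obs-current}, every linearized \scx\ applies its transformation to the current tree, with these conditions satisfied.

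The operations are as follows.
\begin{itemize}
\item \func{Get}$(k)$ searches for $k$ using reads, and answers according to the leaf it reaches.
\item \func{Insert} and \func{Delete} search for their key $k$ and attempt the appropriate transformation at the leaf they reach, starting again until an attempt succeeds. A \func{Delete} that reaches a leaf with another key returns $\bot$ instead. After succeeding, an \func{Insert} calls \func{Cleanup}$(k)$ if $\new$ and $u$ are both red, and a \func{Delete} calls it if $\new$ has weight greater than 1.
\item \func{Successor}$(k)$ searches for $k$ using \llx s and reaches a leaf $\ell$. If the key of $\ell$ exceeds $k$, it returns $\ell$'s entry. Otherwise, it goes right from the last node at which it went left, and then left until it reaches a leaf $\ell'$. It returns the entry of $\ell'$ if a \vlx\ on the internal nodes of the path from $\ell$ to $\ell'$ succeeds. It restarts if the \vlx\ fails or an \llx\ gives no snapshot. The key $\infty$ is reported as $\bot$.
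\end{itemize}

\subsection{The rebalancing algorithm}\label{sec-rebalance}

\func{Cleanup}$(k)$ makes repeated \emph{passes}. A pass searches for $k$ and stops at the first node $x$ that has weight greater than 1, or is red and was reached from a red node. If there is no such node, \func{Cleanup} returns. Otherwise, let $p$ and $g$ be the parent and grandparent through which $x$ was reached. If $p$ is red, then $g$ is not, because the pass did not stop at $p$. The pass attempts one step, chosen as follows.
\begin{enumerate}
\item If $x$ is red, the step replaces $g$. It is \func{Blk} if the sibling of $p$ is red, and \func{RB1} or \func{RB2} otherwise.
\item If $x$ is overweight, let $s$ be its sibling. If $s$ and $p$ are both red, use Case~1 with $s$ in place of $x$. Otherwise, the step replaces $p$. It is \func{W7} if $s$ is overweight, and \func{Push}, \func{W5} or \func{W6} if $s$ has weight 1. If $s$ is red, let $y$ be its child nearer to $x$. The step is \func{RB2} if $y$ is red, \func{W1} if $y$ is overweight, and \func{W2}, \func{W3} or \func{W4} if $y$ has weight 1.
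\end{enumerate}
In a chromatic tree that is not changing, one of the listed steps always matches. Indeed, path weights are equal and $x$ has weight at least 2 in Case~2, so $s$ and $y$ are internal whenever they have weight at most 1. The listed steps cover all weights of their children.

The next lemma is purely sequential, and contains all that we need to know about violations. After a transformation, the \emph{origin} of a surviving node is the node itself, and the origin of the root of $X^+$ or $X^-$ is the root of $X$. Other nodes have no origin.

\begin{lem}\label{lem-steps}
Consider a transformation of a chromatic tree.
\begin{enumerate}
\item Each node other than $\new$ has at most as many violations as its origin had, and has none if it has no origin.
\item A rebalancing step lexicographically decreases the pair (number of violations, sum of their depths).
\item Any other transformation increases the number of violations by at most one, and does so only if the operation goes on to call \func{Cleanup}.
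\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Claim 1.} Each new node below $\new$ has weight at most 1 or is a lighter copy of its origin. So it remains to check the children of new red nodes. A red node below $\new$ occurs in \func{RB1}, \func{RB2}, \func{Push}, \func{W2}, \func{W3} and \func{W4}. In each of these, every child of that node either is not red or is a surviving node whose parent was already red. The node $\new$ itself can be red only in \func{Insert1}, \func{Blk}, \func{W5} and \func{W6}, where its children have weight 1, and in \func{Delete}, where it then copies a red node with the same children.

\textbf{Claim 2.} Each step destroys a violation strictly below $\old$: at a red grandchild in \func{Blk}, \func{RB1} and \func{RB2}, and at the root of $A$ in the others. If $\new$ and $\old$ have the same weight, they have the same number of violations, so the total drops by Claim~1. Otherwise, the step is \func{Blk}, \func{Push} or \func{W7}. These keep the shape of the tree, and $\new$ has at most one more violation than $\old$. So either the total drops, or one violation is exchanged for a shallower one.

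\textbf{Claim 3.} By Claim~1, we need only consider $\new$. In an insertion, it has no more violations than $\old$, unless it has a single red-red violation. In a deletion, it has a red-red violation only if $\old$ had one. If it is overweight, it has at most one more violation than $\old$ and the root of $S$ had together. \qed
\end{proof}

\subsection{Correctness and Progress}

\begin{lem}\label{lem-bst}
The following hold in every execution.
\begin{enumerate}
\item $T$ consists of the sentinels and a chromatic tree, as described above, and the key of each leaf is in its range.
\item The range of a node never shrinks while it is in $T$.
\item Suppose a search for $k$ visits $v_0=\entry,v_1,\dots$, and let $t_i$ be as in Lemma~\ref{lem-retime}. Then $v_i$ is on the search path for $k$ from time $t_i$ for as long as it is in $T$.
\end{enumerate}
\end{lem}
\begin{proof}
Claim~3 follows from Claim~2 by induction on $i$: node $v_{i-1}$ is still on the search path at time $t_i$, when $v_i$ is its child in the direction of $k$. We prove Claims~1 and~2 by induction on the linearized \scx s, so we may use Claim~3 up to the \scx\ being considered.

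In each transformation, leaves get positive weights and the total weight of a path through the replaced part is unchanged. The exception for a sentinel $u$ either shifts all path weights of the chromatic tree equally, or occurs when the dictionary changes between empty and non-empty, where it gives the required sentinels. A rebalancing step never replaces a sentinel, since its node $\old$ has a child whose weight is not 1.

By Claim~1, all ranges are non-empty. So the internal keys below $\entry$ increase in symmetric order, and the range of a subtree is the interval between the internal keys on either side of it in this order. A rebalancing step or \func{Insert2} preserves the symmetric sequence of keys. \func{Delete} removes a leaf and an adjacent internal key from the sequence, which can only enlarge the remaining ranges. \func{Insert1} replaces a leaf whose range contains $k$, by Claim~3, and splits this range between the two new leaves according to their keys. \qed
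\end{proof}

\begin{thm}\label{thm-dictionary}
The chromatic tree is a linearizable, non-blocking implementation of a dictionary with \func{Get}, \func{Insert}, \func{Delete} and \func{Successor}.
\end{thm}
\begin{proof}
The dictionary is the set of entries in the non-sentinel leaves, which rebalancing does not change. By Lemma~\ref{lem-bst}, a key $k$ can occur only in the leaf whose range contains $k$. Linearize an insertion or deletion that changes $T$ at its \scx. The leaf it found is then in $T$, so its range contains $k$, and the change and the result are correct.

Suppose an operation returns directly from the leaf $v_m$ that its search reached. Linearize it at $t_m$, when the range of $v_m$ contains $k$. This is correct for \func{Get} and \func{Delete}. It is correct for \func{Successor} because all earlier leaves have keys less than $k$. Linearize any other \func{Successor} at its successful \vlx. By Observation~\ref{obs-current} and Lemma~\ref{lem-replace}, $\ell$ and $\ell'$ are then consecutive leaves of $T$. The range of $\ell$ contains $k$ and its key is at most $k$, so $\ell'$ holds the successor.

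For progress, suppose that only finitely many operations return in some infinite execution. Then only finitely many insertions and deletions occur. By Lemma~\ref{lem-steps}.2, only finitely many rebalancing steps follow the last of them, so $T$ changes finitely often. Every traversal is then finite: otherwise, by Lemma~\ref{lem-retime}, it would eventually descend forever in one version of $T$. A process that takes infinitely many steps therefore starts searches from $\entry$ at arbitrarily late times. By Lemma~\ref{lem-quiet} and Section~\ref{sec-rebalance}, each sufficiently late search leads to a return or to an \scx. But only finitely many \scx s are invoked, by Lemma~\ref{lem-quiet}, which is a contradiction. \qed
\end{proof}

\subsection{Bounding the height of the tree}

For the analysis, we keep one \emph{token} on each violation. When a transformation occurs, violations at nodes other than $\new$ take tokens from their origins, which is possible by Lemma~\ref{lem-steps}.1. All remaining tokens are \emph{released}. They were on nodes of $R\cup F$, since every other node keeps its weight and its parent. The violations at $\new$ take released tokens, chosen arbitrarily, and any left over are destroyed.

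By Lemma~\ref{lem-steps}, there are enough released tokens, except that an insertion or deletion that goes on to call \func{Cleanup} may be one short. In that case, we create a token at $\new$, \emph{owned} by this operation. Each operation creates at most one token.

\begin{lem}\label{lem-token}
An operation's token is destroyed before the operation returns.
\end{lem}
\begin{proof}
Let $k$ be the operation's key. While the token exists, it has two properties.

\emph{(a) It is on the search path for $k$.} This holds when it is created, since $\new$ has the range that $\old$ had. Afterwards, the range of the node holding it never shrinks. For a surviving node, this is Lemma~\ref{lem-bst}.2. A copy has the same range as its origin. The range of $\new$ includes the former ranges of all nodes in $R\cup F$.

\emph{(b) If it is strictly below a node $v$, it stays strictly below $v$ for as long as $v$ is in $T$.} If the token does not move, this holds because replacements preserve ancestry. If it moves, it goes from $R\cup F$ to $N$. A surviving proper ancestor of a node in $R\cup F$ is $u$ or an ancestor of $u$, so it is above all of $N$.

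Suppose the token still exists when the operation returns. Let $v_0=\entry,v_1,\dots,v_m$ be the nodes visited by the last pass of \func{Cleanup}, and let $t_0\le\dots\le t_m$ be the times given by Lemma~\ref{lem-retime}. We show that the token is strictly below $v_i$ at time $t_i$. This is clear for $i=0$. If it is strictly below $v_{i-1}$ at $t_{i-1}$, then it still is at $t_i$, by~(b). At that time, $v_i$ is the child of $v_{i-1}$ in the direction of $k$, so the token is at or below $v_i$, by~(a). It is not at $v_i$, because the pass examined the weights of $v_{i-1}$ and $v_i$ and did not stop. Thus, at time $t_m$, the token is strictly below the leaf $v_m$, which is impossible. \qed
\end{proof}

\begin{thm}\label{thm-height}
Suppose that the dictionary contains $n\ge1$ keys and that $c$ insertions and deletions are in progress, including those of crashed processes. Then there are at most $c$ violations, and every path from the root of the chromatic tree to a leaf has at most $2\log_2 n+2c$ edges.
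\end{thm}
\begin{proof}
Let there be $a$ overweight violations and $b$ red-red violations. By Lemma~\ref{lem-token}, their tokens have distinct owners that are still in progress, so $a+b\le c$.

Let $W$ be the common weight of the paths from the root to a leaf. As in the usual halving argument, descend from the root, always choosing a child with at most half of the current leaves. This path has at most $1+\log_2 n$ nodes, so $W\le 1+\log_2 n+a$.

Now consider any path from the root to a leaf. It has at most $W$ nodes that are not red, and the leaf is one of them. Each red node on it either has a red-red violation or directly follows one of the others, so at most $b+W-1$ nodes are red. The number of edges is therefore at most $2W-2+b\le 2\log_2 n+2a+b\le 2\log_2 n+2c$. \qed
\end{proof}

\section{Conclusion}

Given the guarantees of the primitives, the analysis of the template rests on two facts: each successful \scx\ is a sequential replacement, and each traversal can be retimed to stay in the tree. The second fact explains both why searches are correct and why \func{Cleanup} cannot miss its violation. What remains of the chromatic tree's analysis is sequential.

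The proof of Lemma~\ref{lem-token} uses little about red-black trees. It needs only that violations can be recognized from a node and its parent, and that tokens move within the replaced part to nodes whose ranges are no smaller. It would be interesting to see which other relaxed-balance trees can be analysed in this way.

\begin{thebibliography}{10}

\bibitem{BFL97}
J.~Boyar, R.~Fagerberg, and K.~S. Larsen.
Amortization results for chromatic search trees, with an application to priority queues.
\emph{J. Comput. Syst. Sci.}, 55(3):504--521, 1997.

\bibitem{Bro17}
T.~Brown.
\emph{Techniques for Constructing Efficient Lock-free Data Structures}.
PhD thesis, University of Toronto, 2017. arXiv:1712.05406.

\bibitem{BER13}
T.~Brown, F.~Ellen, and E.~Ruppert.
Pragmatic primitives for non-blocking data structures.
In \emph{Proc. PODC}, 2013. Full version: arXiv:1712.06688.

\bibitem{BER14}
T.~Brown, F.~Ellen, and E.~Ruppert.
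A general technique for non-blocking trees.
In \emph{Proc. PPoPP}, 2014. Full version: arXiv:1712.06687.

\bibitem{EFRB10}
F.~Ellen, P.~Fatourou, E.~Ruppert, and F.~van Breugel.
Non-blocking binary search trees.
In \emph{Proc. PODC}, 2010.

\bibitem{FK20}
Y.~M.~Y. Feldman, A.~Khyzha, C.~Enea, A.~Morrison, A.~Nanevski, N.~Rinetzky, and S.~Shoham.
Proving highly-concurrent traversals correct.
\emph{Proc. ACM Program. Lang.}, 4(OOPSLA), 2020. arXiv:2010.00911.

\bibitem{Ko18}
J.~Ko.
The amortized analysis of a non-blocking chromatic tree.
arXiv:1811.06383, 2018.

\bibitem{NS96}
O.~Nurmi and E.~Soisalon-Soininen.
Chromatic binary search trees: a structure for concurrent rebalancing.
\emph{Acta Informatica}, 33(6):547--557, 1996.

\bibitem{ORVYY10}
P.~W. O'Hearn, N.~Rinetzky, M.~T. Vechev, E.~Yahav, and G.~Yorsh.
Verifying linearizability with hindsight.
In \emph{Proc. PODC}, pages 85--94, 2010.

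\bibitem{WS26}
E.~Wrench, A.~Singh, Y.~Roh, P.~Fatourou, S.~Jayanti, E.~Ruppert, and Y.~Wei.
Concurrent balanced augmented trees.
arXiv:2601.05225, 2026.

\end{thebibliography}
\end{document}
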